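# A short termination proof for a corrected branch-and-bound algorithm for optimal point mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm P-ICGO of Schwarze and Stein encloses the graph of the optimal point mapping of a parametric optimization problem. We show that their finite termination theorem is false as stated, even for exact bounds and longest-edge bisection, and give a short proof of a corrected version. Under their regularity condition, with convergent bounds and exhaustive partitioning, every run terminates once two amendments are made to the algorithm. Neither amendment can be omitted. For the unchanged algorithm started from the full box, the same proof gives necessary and sufficient conditions for termination. These hold if the working list is a stack and negative lower bounds on the constraint are suitably padded.

## 1 Introduction

We consider the parametric optimization problem

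$$P(t):\qquad \min_x\ f(x,t)\quad\text{s.t.}\quad x\in X,\quad \omega(x,t)\le 0,$$

with $t\in T$, compact boxes $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$, and continuous functions $f,\omega:X\times T\to\mathbb R$. In [5], Schwarze and Stein introduce the branch-and-bound method P-ICGO to enclose the graph of its optimal point mapping. The method builds on the improvement function reformulation [6] and on algorithms for Nash games [3] and nonparametric problems [7]. Their main result [5, Theorem 3.8] asserts finite termination. We know of no other proof of it and of no earlier correction.

That statement cannot be proved as it stands. Example 4.1 satisfies all of its hypotheses, and the algorithm runs forever however boxes and trial points are selected. We therefore prove corrected statements. All of them assume the regularity condition and the convergent bounds of [5]. They also assume exhaustive partitioning, which [5] uses but which does not follow from its assumptions.

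- With two amendments, the algorithm terminates for every admissible initial list and all selection rules (Corollary 3.4a).
- A run of the unchanged algorithm, started from boxes covering $X\times T$, terminates if and only if it meets two explicit conditions (Corollary 3.4b). In this setting we thus cover every case in which the original conclusion is true.
- The unchanged algorithm, started from $X\times T$, terminates if it selects the newest box and its lower bound on $\omega$ has a gap property that can always be arranged (Proposition 3.5).

The common source of these results is Theorem 3.3, whose proof consists of three passages to the limit. From [5] we take the plan of studying a limit point of branched boxes, the way regularity enters, and the comparison with a strictly feasible point. We do not need the lemmas of [5], the Star-Comb Lemma, the sandwich argument, the inner proof by contradiction, or the limit in an auxiliary tolerance. Part of this saving comes from isolating two properties which the original proof tries to derive, but which can fail. For the amended algorithm both are immediate.

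Section 2 fixes the notation. Section 3 states the algorithms and proves termination. Section 4 contains the counterexamples and locates the corresponding gaps in [5].

## 2 Preliminaries

Let $\Omega(t)$, $S(t)$ and $v(t)$ be the feasible set, the set of optimal points and the optimal value of $P(t)$. Put $\mathcal S=\{(x,t)\mid x\in S(t)\}$ and $\Omega_<(t)=\{x\in X\mid\omega(x,t)<0\}$. Let $v_<(t)$ be the minimum of $f(\cdot,t)$ on $\operatorname{cl}\Omega_<(t)$, with $\min\emptyset=+\infty$.

**Assumption 2.1** ([5, Assumption 2.2])**.** *Whenever $\Omega(t)\ne\emptyset$, we have $v_<(t)=v(t)$ or $S(t)=\Omega(t)$.*

For $\alpha\ge0$, the improvement function is

$$\psi_\alpha(y,s,t)=\max\{\omega(y,t),\ f(y,t)-f(s,t)+\alpha\},\qquad \psi:=\psi_0 .$$

It defines the sets

$$\mathcal R_{\varepsilon,\delta}=\{(s,t)\in X\times T\mid \omega(s,t)\le\delta,\ \ \psi_\varepsilon(y,s,t)\ge0\text{ for all }y\in X\}$$

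and $\mathcal R:=\mathcal R_{0,0}$. No feasible point improves on an optimal one, so $\mathcal S\subseteq\mathcal R$.

## 3 The branch-and-bound algorithm

### 3.1 Bounding procedures and partitions

We write sub-boxes of $X\times T$ as $B=B_x\times B_t$ and denote their Euclidean diameter by $\operatorname{diag}(B)$. For $g\in\{f,\omega\}$, bounding procedures provide numbers $\ell_g(B)\le\min_Bg$ and $u_g(B)\ge\max_Bg$.

As in [5], a sequence $(B^k)$ is *weakly exhaustive* if $B^k\subseteq Z^k$ for decreasing boxes $Z^k$ with $\operatorname{diag}(Z^k)\to0$. The procedures are *convergent* if, for all such sequences,

$$\lim_k\ell_g(B^k)=\lim_k\min_{B^k}g,\qquad \lim_ku_g(B^k)=\lim_k\max_{B^k}g .$$

For a box $Y\subseteq X$ put

$$\begin{aligned}
\ell_{\psi_\alpha}(Y,B)&=\max\{\ell_\omega(Y\times B_t),\ \ell_f(Y\times B_t)-u_f(B)+\alpha\},\\
u_\psi(Y,B)&=\max\{u_\omega(Y\times B_t),\ u_f(Y\times B_t)-\ell_f(B)\}.
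\end{aligned}$$

For all $y\in Y$ and $(s,t)\in B$ we then have

$$\ell_{\psi_\alpha}(Y,B)\le\psi_\alpha(y,s,t),\qquad \psi(y,s,t)\le u_\psi(Y,B).\tag{1}$$

A *partition* of a box consists of finitely many sub-boxes, its *pieces*, which cover it. Following [5, Assumption 3.5], the pieces have nonempty, pairwise disjoint interiors, and some longest edge of the box is shortened in all of them. We regard the boxes generated in a run as nodes of a forest, rooted at the finitely many initial boxes. The following standard requirement (see [2]) holds, for example, for bisection at the midpoint of a longest edge.

**Assumption 3.1** (Exhaustive partitioning)**.** *If each box $Z^{j+1}$ is a piece of $Z^j$, $j\in\mathbb N$, then $\operatorname{diag}(Z^j)\to0$.*

For boxes $B^k$ and a point $p$, we write $B^k\to p$ if $\max_{q\in B^k}\|q-p\|_\infty\to0$.

**Lemma 3.2.**

*a) Let the bounding procedures be convergent, $Y^k\to y$ and $B^k\to(s,t)$. Then $\ell_\omega(B^k)$ and $u_\omega(B^k)$ tend to $\omega(s,t)$, and*

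$$\ell_{\psi_\alpha}(Y^k,B^k)\to\psi_\alpha(y,s,t),\qquad u_\psi(Y^k,B^k)\to\psi(y,s,t).$$

*b) Under Assumption 3.1, for each $\eta>0$ a run generates only finitely many boxes with $\operatorname{diag}(B)\ge\eta$.*

*Proof.* a) Any sequence $C^k\to p$ is weakly exhaustive: take for $Z^k$ the smallest box containing all $C^j$ with $j\ge k$. By continuity, $\ell_g(C^k)$ and $u_g(C^k)$ tend to $g(p)$. Apply this to $B^k$ and $Y^k\times B^k_t$.

b) These boxes form a forest with finitely many roots, finitely many children per node and no infinite path. Such a forest is finite by König's lemma [1]. $\square$

Part a) is a variant of [5, Lemma 3.3], which originates in [7].

### 3.2 Definition of P-ICGO and its amendment

The input consists of tolerances $\varepsilon\ge\delta>0$ and a finite working list $\mathcal W$ of sub-boxes of $X\times T$ covering $\mathcal R$. The output list $\mathcal O$ is initially empty. We call the current members of $\mathcal W\cup\mathcal O$ *stored*, and put

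$$\mathcal L(B')=\{B\text{ stored}\mid B_t\cap B'_t\ne\emptyset\}.$$

**P-ICGO** ([5, Algorithm 1]). While $\mathcal W\ne\emptyset$, perform the following iteration.

1. Select $B'\in\mathcal W$. If $\ell_\omega(B')>0$, discard $B'$ and end the iteration.
2. Choose a minimizer $\widehat B$ of $\ell_\psi(B_x,B')$ over $B\in\mathcal L(B')$, and a point $\widehat y\in\widehat B_x$. If $u_\psi(\{\widehat y\},B')<0$, discard $B'$ and end the iteration.
3. If $u_\omega(B')\le\delta$, choose a minimizer $\breve B$ of $\ell_{\psi_\varepsilon}(B_x,B')$ over $B\in\mathcal L(B')$. If the minimum is nonnegative, move $B'$ to $\mathcal O$ and end the iteration.
4. Remove $B'$ from $\mathcal W$ and append the pieces of a partition of it. If $\widehat B\ne B'$, then do the same with $\widehat B$ in its own list.

An iteration *branches* if it reaches step 4. If $\breve B$ was computed in such an iteration, we say that $\breve B$ *blocks* it. In that case $\ell_{\psi_\varepsilon}(\breve B_x,B')<0$.

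The algorithm **P-ICGO⁺** results from two amendments.

- **(A1)** In step 4, a blocking box $\breve B\notin\{B',\widehat B\}$ is also replaced, in its own list, by a partition.
- **(A2)** Discarded boxes are moved to a third list $\mathcal D$, whose members also count as stored. Initially, $\mathcal D$ is any finite list of sub-boxes such that $\mathcal W\cup\mathcal D$ covers $X\times T$.

For the usual start $\mathcal W=\{X\times T\}$, one can take $\mathcal D=\emptyset$. Boxes in $\mathcal D$ serve only for comparison and never return to $\mathcal W$. A related device appears in the Branch-and-Sandwich method [4], which retains nodes fathomed for the outer problem in order to bound the inner one.

### 3.3 Discarding and inclusion tests

In either algorithm, (1) shows that each point $(s,t)$ of a discarded box satisfies $\omega(s,t)>0$ or $\psi(\widehat y,s,t)<0$. Hence

$$\text{no discarded box meets }\mathcal R\supseteq\mathcal S.\tag{2}$$

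In P-ICGO⁺, the stored boxes always cover $X\times T$. Suppose it moves $B'$ to $\mathcal O$, and let $(s,t)\in B'$ and $y\in X$. Then $\omega(s,t)\le\delta$. Moreover, $(y,t)$ lies in some $B\in\mathcal L(B')$, so $\psi_\varepsilon(y,s,t)\ge\ell_{\psi_\varepsilon}(B_x,B')\ge0$. On termination, P-ICGO⁺ therefore delivers the enclosure required in [5],

$$\mathcal R\subseteq\bigcup_{B\in\mathcal O}B\subseteq\mathcal R_{\varepsilon,\delta}.$$

### 3.4 Finite termination

Consider the following conditions on a run.

- **(C1)** No box blocks infinitely many iterations.
- **(C2)** Some fixed set $U\supseteq\mathcal S$, open relative to $X\times T$, is covered by the stored boxes in every iteration.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 3.1 hold and that the bounding procedures are convergent. Then every run of P-ICGO or P-ICGO⁺ satisfying (C1) and (C2) is finite.*

*Proof.* Suppose that the run is infinite. An iteration that does not branch shortens $\mathcal W$, so infinitely many iterations branch. Number these by $k$, and write $B^k,\widehat B^k,\widehat y^k,\breve B^k$ for their choices of $B',\widehat B,\widehat y,\breve B$. All limits of bounds below are given by Lemma 3.2a.

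*Part 1: Take the limit in the failed discarding tests.*

No box is partitioned twice, so the diameters of $B^k$ and $\widehat B^k$ tend to zero by Lemma 3.2b. By compactness, $B^k\to(\widetilde x,\widetilde t)$ and $\widehat B^k_x\to\widehat y$ along a subsequence. Since $B^k$ is not discarded, we obtain $\omega(\widetilde x,\widetilde t)\le0$ and

$$\lim_k\ell_\psi(\widehat B^k_x,B^k)=\psi(\widehat y,\widetilde x,\widetilde t)=\lim_ku_\psi(\{\widehat y^k\},B^k)\ge0.\tag{3}$$

*Part 2: Take the limit in the failed inclusion test.*

For large $k$ we have $u_\omega(B^k)\le\delta$, so $\breve B^k$ is computed and blocks. By (C1) and Lemma 3.2b, $\breve B^k_x\to\breve y$ along a further subsequence. Hence

$$\psi_\varepsilon(\breve y,\widetilde x,\widetilde t)=\lim_k\ell_{\psi_\varepsilon}(\breve B^k_x,B^k)\le0.$$

Thus $\breve y$ is feasible for $P(\widetilde t)$ and better than $\widetilde x$ by at least $\varepsilon$, which gives

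$$\widetilde x\in\Omega(\widetilde t)\setminus S(\widetilde t).\tag{4}$$

*Part 3: Take the limit in the choice of $\widehat B^k$.*

By (4) and Assumption 2.1, $v_<(\widetilde t)=v(\widetilde t)$, so $\operatorname{cl}\Omega_<(\widetilde t)$ contains an optimal point of $P(\widetilde t)$. Fix $y\in\Omega_<(\widetilde t)$ so close to it that $(y,\widetilde t)\in U$ and $f(y,\widetilde t)<f(\widetilde x,\widetilde t)$.

Pick $(x^k,t^k)\in B^k$. For large $k$, the point $(y,t^k)$ lies in $U$, and hence in some $C^k\in\mathcal L(B^k)$. The minimality of $\widehat B^k$ and (1) yield

$$\ell_\psi(\widehat B^k_x,B^k)\le\ell_\psi(C^k_x,B^k)\le\psi(y,x^k,t^k)\ \longrightarrow\ \psi(y,\widetilde x,\widetilde t)<0.$$

This contradicts (3). $\square$

**Corollary 3.4.** *Suppose that Assumptions 2.1 and 3.1 hold and that the bounding procedures are convergent.*

*a) Every run of P-ICGO⁺ is finite.*

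*b) A run of P-ICGO whose initial boxes cover $X\times T$ is finite if and only if it satisfies (C1) and (C2).*

*Proof.* a) By (A1), a box blocks at most once. By (A2), condition (C2) holds with $U=X\times T$.

b) Sufficiency is Theorem 3.3. A finite run trivially satisfies (C1). By (2), it satisfies (C2) with $U$ the complement of the finitely many discarded boxes. $\square$

### 3.5 A terminating configuration of the unchanged algorithm

This supplement shows that (C1) and (C2) can also be secured through choices that P-ICGO leaves to the user.

We say that $\ell_\omega$ has the *gap property* if, for each box $Y\subseteq X$ with nonempty interior, there is $\gamma(Y)>0$ such that

$$\ell_\omega(Y\times I)\notin(-\gamma(Y),0)\qquad\text{for all boxes }I\subseteq T.$$

This holds if $\ell_\omega(B)$ depends only on $B_x$. Any convergent procedure acquires the property, and stays convergent, if we subtract $\operatorname{diag}(B)$ from each negative value $\ell_\omega(B)$.

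**Proposition 3.5.** *Suppose that Assumptions 2.1 and 3.1 hold, that the bounding procedures are convergent, and that $\ell_\omega$ has the gap property. If P-ICGO starts from $\mathcal W=\{X\times T\}$ and always selects the most recently appended box of $\mathcal W$, then it terminates.*

*Proof.* We verify (C1) and (C2) for a supposedly infinite run. Parts 1 and 2 of the proof of Theorem 3.3 can be started from any infinite set of branching iterations. Part 1 uses neither condition, and Part 2 uses only (C1).

If a box $A$ blocked infinitely many iterations, then in these iterations

$$\ell_\psi(\widehat B^k_x,B^k)\le\ell_\psi(A_x,B^k)\le-\min\{\gamma(A_x),\varepsilon\},$$

contrary to (3). This proves (C1).

Now let $p\in\mathcal S$. By (4), no subsequence of $(B^k)$ tends to $p$. As no $B^k$ is a singleton, some ball $V$ around $p$ contains no $B^k$. In other words, selecting a box inside $V$ never leads to branching.

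A box of $\mathcal W$ inside $V$ can therefore be partitioned only as $\widehat B\ne B'$. Its pieces are then appended last, are selected next, and leave $\mathcal W$ without being partitioned. Thus no box entering $\mathcal W$ has its grandparent inside $V$. By Lemma 3.2b, all but finitely many generated boxes containing $p$ lie inside $V$. Hence only finitely many boxes containing $p$ ever enter $\mathcal W$.

Let $F_p$ be the union of those pieces of these boxes which do not contain $p$. This set is closed and misses $p$. A discarded box misses $p$ by (2), and its largest ancestor missing $p$, possibly the box itself, is one of these pieces. So all discarded boxes lie in $F_p$, and (C2) holds with $U=\bigcup_{p\in\mathcal S}\big((X\times T)\setminus F_p\big)$. Theorem 3.3 gives the contradiction. $\square$

## 4 Counterexamples

In all examples, $\varepsilon=\delta=1$, the initial list is $\{X\times T\}$, and the bounds are exact: $\ell_g(B)=\min_Bg$ and $u_g(B)=\max_Bg$. The first two use bisection at the midpoint of a longest edge. Each example satisfies all hypotheses of [5, Theorem 3.8].

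### 4.1 A box that blocks forever

**Example 4.1.** *Let $X=[-1,1]$, $T=[0,1]$,*

$$f(x,t)=\min\{\max\{x,t-1\},\,t/2\},\qquad\omega(x,t)=-x-t/4.$$

*Then every run of P-ICGO is infinite. This remains true if only (A2) is adopted, with $\mathcal D$ initially empty.*

*Proof.* Assumption 2.1 holds because $\Omega(t)=[-t/4,1]=\operatorname{cl}\Omega_<(t)$. On $X\times T$ we have $\omega\le\delta$ and $t-1\le f(x,t)\le t/2$. Since $f(\cdot,0)$ vanishes on $\Omega(0)$, the origin belongs to $\mathcal S$. By (2), no box containing it is discarded.

We have $\ell_{\psi_\varepsilon}(X,X\times T)=-1/2$, so the first iteration branches and creates

$$A=[-1,0]\times T,\qquad C=[0,1]\times T.$$

On $A$ we have $f\le0$, and on $C$ we have $f(x,t)=\min\{x,t/2\}$.

We claim that from now on $A$ stays stored and unpartitioned, and that $\mathcal W$ always holds a sub-box of $C$ containing the origin. Assume this at the start of an iteration. Then $A\in\mathcal L(B')$, and there are three cases.

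*Case 1: $B'=A$.* The box is not discarded. As $f\ge-1$ and $u_f(A)\le0$, it moves to $\mathcal O$, and nothing is partitioned.

*Case 2: $B'=[a,b]\times[c,d]\subseteq C$ with $c>0$.* The interval $[c,d]$ is dyadic, so $d\le2c$. For every box $Y\subseteq X$,

$$\ell_{\psi_\varepsilon}(Y,B')\ge(c-1)-d/2+1\ge0.$$

Thus $B'$ is discarded or moved to $\mathcal O$, and nothing is partitioned.

*Case 3: $B'=[a,b]\times[0,d]\subseteq C$.* Repeated longest-edge bisection of the square $C$ gives $b\ge b-a\ge d/2$. Hence $\ell_f(B')=0$, $u_f(B')=d/2$, and

$$\ell_\psi(B'_x,B')=\max\{-b-d/4,\ -d/2\}=-d/2.$$

On $A_x\times[0,d]$, the minima of $\omega$ and $f$ are $-d/4$ and $-1$. Therefore

$$\ell_\psi(A_x,B')=\ell_{\psi_\varepsilon}(A_x,B')=-d/4.$$

Since $-d/2<-d/4$, we have $\widehat B\ne A$, so $A$ is not partitioned. Since $-d/4<0$, the box $B'$ does not move to $\mathcal O$. If $B'$ contains the origin, it is therefore partitioned, and a piece containing the origin enters $\mathcal W$.

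The claim follows by induction, so $\mathcal W$ never becomes empty. Storing the discarded boxes affects none of the three cases. $\square$

The step that fails in [5] follows its equation (20). There, negative values $\ell_{\psi_\varepsilon}(\breve B^k_x,B^k)$ tending to zero are taken to force infinitely many distinct boxes $\breve B^k$. In Case 3, the single box $A$ produces the values $-d/4$, which tend to zero as $B'_t$ shrinks.

### 4.2 Loss of strictly feasible comparison points

**Example 4.2.** *Let $X=[0,2]$, $T=[0,1]$,*

$$f(x,t)=x,\qquad\omega(x,t)=\min\{0,\,|2x-1|-1\}.$$

*Then P-ICGO has an infinite run. This remains true if only (A1) is adopted.*

*Proof.* Here $\Omega_<(t)=(0,1)$, $v_<(t)=v(t)=0$ and $\mathcal S=\{0\}\times T$. As $\ell_{\psi_\varepsilon}(X,X\times T)=-1$, the first iteration bisects at $x=1$.

Call a box *left* if $B_x=[0,q]$ with $0<q\le1$, and *right* if $B_x\subseteq[1,2]$. After the first iteration, $\mathcal O$ is empty, every box in $\mathcal W$ is left or right, and both kinds occur. We show how to return to such a state indefinitely. By (2), the left boxes always cover $\mathcal S$.

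Select a right box $B'$, so that $\ell_\omega(B')=0$ and $u_f(B')>1$. The bounds $\ell_\psi(B_x,B')$ and $\ell_{\psi_\varepsilon}(B_x,B')$ are negative for left boxes $B$ and nonnegative for right ones. As $\mathcal L(B')$ contains a left box, $\widehat B$ is left. Choose $\widehat y=0$. Then $u_\psi(\{0\},B')=0$, so the iteration branches, with a left box $\breve B$.

All new pieces are left or right, unless a left box is cut into $[0,h]\times I$ and $E=[h,2h]\times I$ with $h\le1/2$. Select each such $E$ next. Its sibling gives $\ell_\psi([0,h],E)=-2h$, whereas every stored box $B$ that is not left gives

$$\ell_\psi(B_x,E)\ge\min B_x-2h>-2h.$$

So $\widehat B$ is again left, and any $\widehat y\in\widehat B_x\cap(0,h)$ discards $E$. This restores the state described above. $\square$

The corresponding gap in [5] is in Part 4 of its proof. The strictly feasible point $y^\rho$ is chosen separately in each iteration, but is then treated as independent of $k$.

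### 4.3 Partitions that do not shrink

**Example 4.3.** *Let $X=[0,3]$, $T=[0,1]$, $f(x,t)=x$ and $\omega\equiv-1$. Without Assumption 3.1, both P-ICGO and P-ICGO⁺ have an infinite run.*

*Proof.* A box $B'=[0,b]\times T$ with $b>2$ meets $\mathcal S$ and satisfies $\ell_{\psi_\varepsilon}(B'_x,B')=-1$. Selecting it therefore leads to branching. Cut it at $x=(b+2)/2$, select the piece containing $x=0$, and repeat. $\square$

Each of these cuts shortens the longest edge. Thus [5, Assumption 3.5] does not imply exhaustiveness, contrary to the proof of [5, Lemma A.1].

## 5 Conclusions

Under Assumption 2.1, convergent bounds and exhaustive partitioning, termination follows from two properties: no box blocks forever, and a neighborhood of the optimal graph stays available for comparison. The original algorithm does not guarantee them. P-ICGO⁺ has both by construction and keeps the original output guarantee, and Examples 4.1 and 4.2 show that neither amendment suffices alone. Proposition 3.5 offers an alternative that leaves the algorithm unchanged. We have not studied the computational cost of either remedy.
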